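\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.125in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
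\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Capped Bregman Distance for Regularized Kaczmarz Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized Kaczmarz algorithm minimizes a strongly convex function of a tensor under linear measurements, reading one slice of the data per iteration. Chen and Qin proved that it converges whenever every slice is used infinitely often. In this work, we give a simpler proof of their theorem, with the same hypotheses and stepsizes. We show that the Bregman distance to the solution, plus a capped Bregman distance to an arbitrary tensor, never increases. This one-step inequality replaces the nested subsequences and the argument by contradiction of the earlier proofs, and no bound on the dual iterates is needed. We also derive the linear rate of the randomized algorithm and a corrected form of the estimate for noisy data.
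\end{abstract}

\noindent\textbf{Keywords:} Kaczmarz algorithm, tensor recovery, Bregman distance, control sequence

\section{Introduction}
Images, videos and other multichannel data are naturally stored as tensors, and they often have to be recovered from incomplete linear measurements. A convex regularizer then selects a structured solution, for instance a sparse or a low-rank one. When there are many measurements, it is attractive to process them one at a time, as the Kaczmarz algorithm \cite{K37} does for linear systems. Lorenz, Sch\"opfer and Wenger \cite{LSW14} combined this algorithm with nonsmooth strongly convex regularizers, and Chen and Qin \cite{CQ21} developed the combination for third-order tensors under the t-product \cite{KM11}. Linear rates for randomly chosen equations can be found in \cite{SV09,SL19,CQ21}.

The first main theorem of Chen and Qin \cite[Theorem 3.3]{CQ21} gives convergence for every order in which each equation occurs infinitely often. Such orders have a long history. They are treated for Euclidean projections and related operators in \cite{AC89,EKN92,CRZ22}, for Bregman projections and related operators in \cite{CR96,BB97}, and for dual coordinate ascent in \cite{Ki97}. The closest predecessor of the theorem is \cite[Theorems 2.7, 2.8 and Corollary 2.9]{LSW14}.

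The difficulty is a circularity. The Bregman distance to a point is known to be monotone when the point is feasible, so a feasible cluster point must be the limit. However, an equation may be ignored for arbitrarily long periods, so it is not clear that a cluster point is feasible until convergence is known. The proofs in \cite{LSW14,CQ21}, in the manner of \cite{BB97}, establish feasibility by contradiction. They refine a subsequence several times and examine the first moments at which a violated equation is selected.

We avoid the circularity by making the monotonicity argument work at every point, feasible or not. Write $D_k(\cY)$ for the Bregman distance from the $k$th iterate to a tensor $\cY$, and $\hat\cX$ for the solution. The contributions are the following.
\begin{enumerate}
\item For every $\cY$ there is an explicit $\delta>0$ such that
\begin{equation}\label{equ:V}
D_k(\hat\cX)+\min\{D_k(\cY),\delta\}
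\end{equation}
is nonincreasing in $k$, whatever the order of the equations. Taking $\cY$ to be a cluster point gives convergence, and feasibility then follows by continuity. This proves \cite[Theorem 3.3]{CQ21} in full.
\item The proof uses only the continuity and strong convexity of the objective function, and a single cluster point. It needs no estimate on the conjugate function, no limit of the dual iterates and no optimality condition.
\item For completeness, we prove the linear rate \cite[Theorem 3.9]{CQ21} with the same constants. We also prove the noise estimate \cite[Theorem 3.10]{CQ21}, with two corrections explained in Remark \ref{rem:noise}.
\end{enumerate}

Section \ref{sec:pre} collects elementary facts on convex functions and tensors. The main proof is in Section \ref{sec:control}, and random orders are considered in Section \ref{sec:rand}. Section \ref{sec:app} discusses particular objective functions. Statement numbers in \cite{CQ21} refer to the arXiv version of February 2021.

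\section{Preliminaries}\label{sec:pre}
We keep the notation of \cite{CQ21}: vectors are boldface, tensors are calligraphic, and $[n]=\{1,\dots,n\}$. Tensors carry the entrywise inner product and its norm $\|\cdot\|_F$, so statements about $\R^N$ apply to them as well.

\subsection{Convex Analysis Basics}
A convex function $f:\R^N\to\R$ is continuous. Given a subgradient $\vz\in\partial f(\vx)$, its \emph{Bregman distance} is
\[
D_{f,\vz}(\vx,\vy):=f(\vy)-f(\vx)-\langle\vz,\vy-\vx\rangle.
\]
We assume throughout that $f$ is \emph{$\alpha_f$-strongly convex} for some $\alpha_f>0$, which means that
\begin{equation}\label{equ:lower}
D_{f,\vz}(\vx,\vy)\geq\frac{\alpha_f}{2}\|\vx-\vy\|_2^2\qquad\text{for all }\vx,\vy\text{ and }\vz\in\partial f(\vx).
\end{equation}
The supremum defining the conjugate $f^*(\vz)=\sup_\vx\{\langle\vz,\vx\rangle-f(\vx)\}$ is then attained at exactly one point, and this point is $\nabla f^*(\vz)$ \cite[Theorems 23.5 and 25.1]{R70}. Thus $\vx=\nabla f^*(\vz)$ is another way of writing $\vz\in\partial f(\vx)$. The main proof uses $f^*$ only through this notation.

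Part (b) of the next lemma is the standard mirror descent estimate; see, e.g., \cite{BT03}.

\begin{lemma}\label{lem:breg}
Let $\vz\in\partial f(\vx)$ and $\vy\in\R^N$.
\begin{enumerate}
\item[(a)] $D_{f,\vz}(\vx,\vy)\leq f(\vy)-2f(\vx)+f(2\vx-\vy)$.
\item[(b)] If $\vz+\vw\in\partial f(\vx+\vd)$, then
\[
D_{f,\vz+\vw}(\vx+\vd,\vy)\leq D_{f,\vz}(\vx,\vy)+\langle\vw,\vx-\vy\rangle+\frac{1}{2\alpha_f}\|\vw\|_2^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the subgradient inequality $\langle\vz,\vx-\vy\rangle\leq f(2\vx-\vy)-f(\vx)$.

(b) Expanding the definitions gives
\[
D_{f,\vz+\vw}(\vx+\vd,\vy)-D_{f,\vz}(\vx,\vy)-\langle\vw,\vx-\vy\rangle=\langle\vw,\vd\rangle-D_{f,\vz}(\vx,\vx+\vd).
\]
By \eqref{equ:lower}, the right side is at most $\langle\vw,\vd\rangle-\frac{\alpha_f}{2}\|\vd\|_2^2\leq\frac{1}{2\alpha_f}\|\vw\|_2^2$.
\end{proof}

\subsection{T-Product Basics}
For $\cA\in\R^{N_1\times N_2\times N_3}$, let $\unfold(\cA)$ be the vertical stack of its $N_3$ frontal slices, and let $\bcirc(\cA)$ be the block circulant matrix whose first block column is $\unfold(\cA)$. The \emph{t-product} with $\cX\in\R^{N_2\times K\times N_3}$ and the \emph{transpose} are determined by
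\[
\unfold(\cA*\cX)=\bcirc(\cA)\unfold(\cX),\qquad\bcirc(\cA^T)=\bcirc(\cA)^T.
\]
Every entry of $\cA$ occurs $N_3$ times in $\bcirc(\cA)$. Hence $\|\cA^T\|_F=\|\cA\|_F$, and the usual rules for matrix products give
\begin{equation}\label{equ:tprod}
\langle\cA*\cX,\cU\rangle=\langle\cX,\cA^T*\cU\rangle,\qquad\|\cA*\cX\|_F\leq\sqrt{N_3}\,\|\cA\|_F\|\cX\|_F.
\end{equation}
In particular, $R(\cA):=\{\cA^T*\cU:\cU\in\R^{N_1\times K\times N_3}\}$ is the orthogonal complement of $\{\cX:\cA*\cX=0\}$. The horizontal slices $\cA(j):=\cA(j,:,:)$ satisfy $(\cA*\cX)(j)=\cA(j)*\cX$, and therefore $R(\cA(j))\subseteq R(\cA)$.

\section{Tensor Recovery}\label{sec:tenrec}
Let $f:\R^{N_2\times K\times N_3}\to\R$ be $\alpha_f$-strongly convex, and suppose that $\cA*\cX=\cB$ has a solution. Strong convexity ensures that there is a unique minimizer
\begin{equation}\label{equ:min}
\hat\cX=\argmin_{\cX}f(\cX)\quad\text{s.t.}\quad\cA*\cX=\cB.
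\end{equation}
The feasible set is the intersection of the sets $H_j:=\{\cX:\cA(j)*\cX=\cB(j)\}$, $j\in[N_1]$. Algorithm \ref{alg:tensor} is the method of \cite{CQ21}, run without a stopping rule. As there, the slices $\cA(j)$ must be nonzero for the update to be defined.

\begin{algorithm}[htb]
\caption{Regularized Kaczmarz Algorithm of Chen and Qin}\label{alg:tensor}
\begin{algorithmic}
\State\textbf{Input:} $\cA$, $\cB$, indices $i(k)\in[N_1]$, and a stepsize $0<t<2\alpha_f/N_3$.
\State\textbf{Initialize:} $\cZ^{(0)}\in R(\cA)$, $\cX^{(0)}=\nabla f^*(\cZ^{(0)})$.
\For{$k=0,1,2,\ldots$}
\State $\cZ^{(k+1)}=\cZ^{(k)}+t\,\cA(i(k))^T*\dfrac{\cB(i(k))-\cA(i(k))*\cX^{(k)}}{\|\cA(i(k))\|_F^2}$
\State $\cX^{(k+1)}=\nabla f^*(\cZ^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $R(\cA(j))\subseteq R(\cA)$, we have $\cZ^{(k)}\in\partial f(\cX^{(k)})\cap R(\cA)$ for all $k$. We abbreviate the distances and the normalized residuals by
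\[
D_k(\cY):=D_{f,\cZ^{(k)}}(\cX^{(k)},\cY),\qquad
\cS_j(\cY):=\frac{\cA(j)*\cY-\cB(j)}{\|\cA(j)\|_F},\qquad
s_k:=\|\cS_{i(k)}(\cX^{(k)})\|_F,
\]
and we set $\gamma:=\frac{tN_3}{2\alpha_f}\in(0,1)$ and $r:=t(1-\gamma)>0$. By \eqref{equ:tprod} and \eqref{equ:lower},
\begin{equation}\label{equ:lip}
\|\cS_j(\cY)-\cS_j(\cX^{(k)})\|_F^2\leq N_3\|\cY-\cX^{(k)}\|_F^2\leq\frac{2N_3}{\alpha_f}D_k(\cY).
\end{equation}

\subsection{Convergence with a Control Sequence}\label{sec:control}
The following proposition concerns a single iteration and allows arbitrary indices. Part (a) is the descent inequality of \cite{CQ21}. Part (b) extends the resulting monotonicity to infeasible reference points.

\begin{proposition}\label{prop:step}
Let $\cY\in\R^{N_2\times K\times N_3}$ be arbitrary, and let $\kappa:=1/r+2N_3/\alpha_f$.
\begin{enumerate}
\item[(a)] If $\cY\in H_{i(k)}$, then $D_{k+1}(\cY)\leq D_k(\cY)-rs_k^2$.
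\item[(b)] Choose $\delta>0$ such that $\kappa\delta\leq\|\cS_j(\cY)\|_F^2$ for each of the finitely many $j$ with $\cY\notin H_j$. Then $D_k(\hat\cX)+\min\{D_k(\cY),\delta\}$ is nonincreasing in $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $k$ and write $i=i(k)$.

(a) The increment $\cZ^{(k+1)}-\cZ^{(k)}$ is $\cW=-t\,\cA(i)^T*\cS_i(\cX^{(k)})/\|\cA(i)\|_F$. From \eqref{equ:tprod} and $\cA(i)*\cY=\cB(i)$ we get
\[
\langle\cW,\cX^{(k)}-\cY\rangle=-ts_k^2,\qquad\frac{1}{2\alpha_f}\|\cW\|_F^2\leq t\gamma s_k^2.
\]
Now apply Lemma \ref{lem:breg}(b).

(b) By (a), the first term drops by at least $rs_k^2$. It suffices to show that the second term rises by at most $rs_k^2$. If $\cY\in H_i$, it does not rise at all, again by (a). Otherwise, \eqref{equ:lip} and the Cauchy--Schwarz inequality give
\[
\kappa\delta\leq\|\cS_i(\cY)\|_F^2\leq\Big(s_k+\sqrt{2N_3D_k(\cY)/\alpha_f}\Big)^2\leq\kappa\big(rs_k^2+D_k(\cY)\big).
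\]
So the second term is at least $\delta-rs_k^2$ before the step, and it is at most $\delta$ after the step.
\end{proof}

We call $\{i(k)\}$ a \emph{control sequence} if it takes every value in $[N_1]$ infinitely often. The main theorem can now be proved directly.

\begin{theorem}[{\cite[Theorem 3.3]{CQ21}}]\label{thm:main}
Let $f$ be $\alpha_f$-strongly convex, let $0<t<2\alpha_f/N_3$, and let $\{i(k)\}$ be a control sequence. For every $\cX\in H_{i(k)}$, the iterates of Algorithm \ref{alg:tensor} obey
\begin{equation}\label{equ:descent}
D_{k+1}(\cX)\leq D_k(\cX)-t\left(1-\frac{tN_3}{2\alpha_f}\right)\frac{\|\cA(i(k))*(\cX^{(k)}-\cX)\|_F^2}{\|\cA(i(k))\|_F^2}.
\end{equation}
Furthermore, $\cX^{(k)}\to\hat\cX$.
\end{theorem}

\begin{proof}
Inequality \eqref{equ:descent} is Proposition \ref{prop:step}(a). Applied to $\hat\cX$, it shows that $D_k(\hat\cX)$ is nonincreasing and that $s_k\to0$. By \eqref{equ:lower}, the sequence $\{\cX^{(k)}\}$ is bounded, so it has a cluster point $\cY$.

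By Proposition \ref{prop:step}(b), $\min\{D_k(\cY),\delta\}$ is a difference of two nonnegative nonincreasing sequences, and hence it converges. Its limit is zero, because Lemma \ref{lem:breg}(a) and the continuity of $f$ give $\liminf_kD_k(\cY)=0$. Thus $D_k(\cY)\to0$, and $\cX^{(k)}\to\cY$ by \eqref{equ:lower}.

For each $j$, letting $k\to\infty$ through the iterations with $i(k)=j$ gives $\|\cS_j(\cY)\|_F=\lim_k s_k=0$. So $\cY$ is feasible. Then $\cY-\hat\cX$ is orthogonal to $\cZ^{(k)}\in R(\cA)$, and
\[
f(\cY)-f(\hat\cX)=D_k(\cY)-D_k(\hat\cX)\leq D_k(\cY)\to0.
\]
Therefore $\cY$ solves \eqref{equ:min}, that is, $\cY=\hat\cX$.
\end{proof}

\begin{remark}
After the descent inequality, the proofs in \cite{LSW14,CQ21} have four stages.
\begin{enumerate}
\item[(i)] The dual iterates are bounded by means of the superlinear growth of $f^*$.
\item[(ii)] A convergent subsequence is refined so that its index is constant and all equations are used between consecutive terms.
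\item[(iii)] Assuming that its limit is infeasible, a second sequence is formed from the first later uses of a violated equation. It is shown to have the same limit, and is refined again to reach a contradiction.
\item[(iv)] A limit of the dual iterates is used to verify the optimality conditions.
\end{enumerate}
Here Proposition \ref{prop:step}(b) takes the place of (ii) and (iii). Lemma \ref{lem:breg}(a) and the last display above remove (i) and (iv).

The underlying geometric fact is that a point close to $\cY$ cannot almost satisfy an equation that $\cY$ violates. This fact is classical and also drives the earlier proofs. Proving convergence before feasibility has Euclidean precedents as well \cite{AC89,CRZ22}. What we add is the monotone quantity \eqref{equ:V}, for which we know no earlier source.
\end{remark}

\subsection{Convergence with a Random Sequence}\label{sec:rand}
Now let $\cZ^{(0)}$ be fixed, and let the indices be independent with $\Pr(i(k)=j)=\|\cA(j)\|_F^2/\|\cA\|_F^2$. The rates in \cite{CQ21} require a condition on the dual objective
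\[
g_f(\cU):=f^*(\cA^T*\cU)-\langle\cU,\cB\rangle,\qquad\nabla g_f(\cU)=\cA*\nabla f^*(\cA^T*\cU)-\cB.
\]

\begin{definition}
Suppose that $g_f$ attains its minimum, and let $\bar\cU$ denote the minimizer nearest to $\cU$. The function $f$ is \textbf{admissible} if each sublevel set of $g_f$ has a constant $\nu>0$ such that
\begin{equation}\label{equ:rsc}
\langle\nabla g_f(\cU),\cU-\bar\cU\rangle\geq\nu\|\cU-\bar\cU\|_F^2
\end{equation}
for all $\cU$ in that set. It is \textbf{strongly admissible} if one constant serves for all $\cU$.
\end{definition}

Since $\nabla g_f(\bar\cU)=0$, this is the restricted strong convexity condition of \cite[Definition 3.5]{CQ21}. The next lemma is \cite[Lemma 3.6]{CQ21}. We prove it directly, with the Cauchy--Schwarz argument behind \cite[Lemma 2.2]{S16}.

\begin{lemma}\label{lem:eb}
If $f$ is admissible, there is $\nu>0$ such that
\begin{equation}\label{equ:eb}
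\nu D_{f,\cZ}(\cX,\hat\cX)\leq\|\cA*\cX-\cB\|_F^2
\end{equation}
whenever $\cZ\in\partial f(\cX)\cap R(\cA)$ and $D_{f,\cZ}(\cX,\hat\cX)\leq D_0(\hat\cX)$. If $f$ is strongly admissible, the last restriction can be dropped.
\end{lemma}

\begin{proof}
Write $\cZ=\cA^T*\cU$. As $f^*(\cZ)=\langle\cZ,\cX\rangle-f(\cX)$, we have $g_f(\cU)=D_{f,\cZ}(\cX,\hat\cX)-f(\hat\cX)$. So, in either case, \eqref{equ:rsc} holds with one constant $\nu$ for all $\cU$ under consideration. It implies $\nu\|\cU-\bar\cU\|_F\leq\|\cA*\cX-\cB\|_F$.

Let $\bar\cZ=\cA^T*\bar\cU$ and $\bar\cX=\nabla f^*(\bar\cZ)$. Then $\bar\cX$ is feasible because $\nabla g_f(\bar\cU)=0$. Hence $f(\hat\cX)\leq f(\bar\cX)$ and $\langle\cZ,\bar\cX-\hat\cX\rangle=0$. Together with the subgradient inequality at $\bar\cX$, this yields
\[
D_{f,\cZ}(\cX,\hat\cX)\leq D_{f,\cZ}(\cX,\bar\cX)\leq\langle\cZ-\bar\cZ,\cX-\bar\cX\rangle=\langle\cU-\bar\cU,\cA*\cX-\cB\rangle\leq\frac1\nu\|\cA*\cX-\cB\|_F^2.\qedhere
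\]
\end{proof}

Let $\nu$ be any constant for which the conclusion of Lemma \ref{lem:eb} holds, and put
\[
q:=1-\frac{\nu r}{\|\cA\|_F^2}=1-\frac{\nu t}{\|\cA\|_F^2}\left(1-\frac{tN_3}{2\alpha_f}\right).
\]
We write $\E_k$ for the expectation conditioned on $i(0),\dots,i(k-1)$. The rate follows by the usual averaging argument \cite{SV09,SL19,CQ21}.

\begin{theorem}[{\cite[Theorem 3.9]{CQ21}}]\label{thm:rate}
If $f$ is $\alpha_f$-strongly convex and admissible, and $0<t<2\alpha_f/N_3$, then
\[
\E D_{k+1}(\hat\cX)\leq q\,\E D_k(\hat\cX),\qquad\E\|\cX^{(k)}-\hat\cX\|_F^2\leq\frac{2}{\alpha_f}D_0(\hat\cX)\,q^k.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:step}(a) gives $D_k(\hat\cX)\leq D_0(\hat\cX)$, so \eqref{equ:eb} applies to every iterate. Consequently,
\begin{equation}\label{equ:mean}
\E_k\big[D_k(\hat\cX)-rs_k^2\big]=D_k(\hat\cX)-r\frac{\|\cA*\cX^{(k)}-\cB\|_F^2}{\|\cA\|_F^2}\leq qD_k(\hat\cX).
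\end{equation}
With Proposition \ref{prop:step}(a), this proves the first inequality. If $D_0(\hat\cX)>0$, it forces $q\geq0$, and the second inequality follows by iteration and \eqref{equ:lower}. If $D_0(\hat\cX)=0$, all iterates equal $\hat\cX$.
\end{proof}

Noisy measurements are handled by completing a square in Lemma \ref{lem:breg}(b).

\begin{theorem}\label{thm:noise}
Let $f$ be $\alpha_f$-strongly convex and strongly admissible, let $\nu$ satisfy \eqref{equ:eb} for all $\cZ\in\partial f(\cX)\cap R(\cA)$, and let $0<t<2\alpha_f/N_3$. Run the randomized algorithm with $\cB+\cE$ in place of $\cB$, and put $\epsilon=\max_j\|\cE(j)\|_F/\|\cA(j)\|_F$. With $\hat\cX$ the solution of the noise-free problem,
\begin{equation}\label{equ:noise}
\E\sqrt{D_k(\hat\cX)}\leq q^{k/2}\sqrt{D_0(\hat\cX)}+\sqrt{\frac{2N_3}{\alpha_f}}\,\frac{\|\cA\|_F^2\,\epsilon}{\nu(1-\gamma)}.
\end{equation}
\end{theorem}

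\begin{proof}
Here $q$ does not depend on the starting point. The subspace $R(\cA)$ is nonzero and $\partial f(\hat\cX)$ is bounded, so some starting point has $D_0(\hat\cX)>0$. The preceding proof then shows that $0\leq q<1$.

Keep the noise-free $\cB$ in the definition of $\cS_j$. Write $D_k=D_k(\hat\cX)$, $\cS=\cS_{i(k)}(\cX^{(k)})$ and $\cN=\cE(i(k))/\|\cA(i(k))\|_F$. The dual increment now contains $\cS-\cN$ instead of $\cS$, so Lemma \ref{lem:breg}(b) and \eqref{equ:tprod} give
\[
D_{k+1}\leq D_k-t\langle\cS-\cN,\cS\rangle+t\gamma\|\cS-\cN\|_F^2
=\Big(D_k-\frac{\alpha_f}{2N_3}s_k^2\Big)+t\gamma\Big\|\Big(1-\frac1{2\gamma}\Big)\cS-\cN\Big\|_F^2.
\]
The first bracket is nonnegative by \eqref{equ:lip}, so the right side is a squared Euclidean norm. For $\cN=0$ it equals $D_k-rs_k^2$. The triangle inequality therefore yields
\[
\sqrt{D_{k+1}}\leq\sqrt{D_k-rs_k^2}+\sqrt{t\gamma}\,\epsilon.
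\]
The dual iterates still lie in $R(\cA)$, so \eqref{equ:mean} remains valid. By Jensen's inequality, $\E\sqrt{D_{k+1}}\leq\sqrt q\,\E\sqrt{D_k}+\sqrt{t\gamma}\,\epsilon$. Iterating this and using $\sum_{l\geq0}q^{l/2}\leq2/(1-q)$ gives \eqref{equ:noise}.
\end{proof}

\begin{remark}\label{rem:noise}
The bound printed in \cite[Theorem 3.10]{CQ21} has $D_0(\hat\cX)$ in place of its square root, and $\sqrt{2\alpha_f}N_3$ in place of $\sqrt{2N_3/\alpha_f}$. Both need to be changed. The first version fails when $k=0$, $\epsilon=0$ and $0<D_0(\hat\cX)<1$. For the second, take the single equation $x_1=0$ in $\R^2$ with noise $\epsilon>0$, and let $f=\frac{\alpha_f}{2}\|\cdot\|_2^2$, $t=\alpha_f$, $\nu=1/\alpha_f$ and $\cZ^{(0)}=0$. Then $D_1(\hat\cX)^{1/2}=\sqrt{\alpha_f/2}\,\epsilon$, which exceeds the printed bound $2\alpha_f\sqrt{2\alpha_f}\,\epsilon$ if $\alpha_f<1/4$. When $\alpha_f^2N_3\geq1$, and in particular when $\alpha_f=1$, the noise term in \eqref{equ:noise} is at most the printed one.
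\end{remark}

\section{Special Cases and an Extension}\label{sec:app}

\subsection{Norm Regularized Recovery}
Let $f=\lambda h+\frac12\|\cdot\|_F^2$, where $\lambda>0$ and $h$ is a norm. Then $\alpha_f=1$ and $\nabla f^*=\prox_{\lambda h}$. The $\ell_1$-norm, the nuclear norm and the tensor nuclear norm give the vector, matrix and tensor models of \cite[Section 4]{CQ21}.

\begin{corollary}
For such $f$ and $0<t<2/N_3$, Algorithm \ref{alg:tensor} converges to $\hat\cX$ for every control sequence. It converges almost surely if the indices are independent and identically distributed, and each has positive probability.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}. As noted in \cite[Remark 3.8]{KS21}, such a random sequence is almost surely a control sequence, by the second Borel--Cantelli lemma.
\end{proof}

\subsection{Recovery with Polyhedral Constraints}
Image intensities are often required to be nonnegative or to lie in a box. Including such a constraint in $f$ destroys the superlinear growth of $f^*$, but our proof does not use that property. Polyhedral domains appear for other dual relaxation methods in \cite{TB91}.

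\begin{corollary}
Let $h$ be real-valued and $\alpha_f$-strongly convex, and let $P$ be a closed convex polyhedron containing a solution of $\cA*\cX=\cB$. Set $f=h$ on $P$ and $f=+\infty$ elsewhere. For every control sequence and $0<t<2\alpha_f/N_3$, Algorithm \ref{alg:tensor} converges to the solution of \eqref{equ:min}.
\end{corollary}

\begin{proof}
The iterates $\cX^{(k)}$, the solution and the cluster point $\cY$ all lie in $P$, where \eqref{equ:lower} holds and $f$ is continuous. The proof of Theorem \ref{thm:main} evaluates $f$ at only one other point, namely $2\cX^{(k)}-\cY$ with $\cX^{(k)}$ close to $\cY$. We check that this point lies in $P$. If a defining inequality $\langle\cC,\cX\rangle\leq\beta$ of $P$ is tight at $\cY$, then $\langle\cC,2\cX^{(k)}-\cY\rangle\leq2\beta-\beta=\beta$. The finitely many remaining inequalities hold in a neighborhood of $\cY$.
\end{proof}

\section{Conclusions and Future Work}
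A Kaczmarz step can move away from an infeasible point, but the increase of the capped distance to that point is offset by the decrease of the distance to the solution. This observation reduces convergence under an arbitrary control sequence to the convergence of two monotone sequences. The argument uses compactness once and gives no deterministic rate. Since the cap in Proposition \ref{prop:step} is explicit, it would be interesting to know whether it leads to useful bounds in terms of the number of complete passes through the data.

\end{document}
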